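# One Client Can Read and Rewrite a Federated Hypernetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

In pFedHN, a server generates one model per client from a hypernetwork that it never transmits. A client sees only its own model and returns an update of the same size. We ask how much of the hypernetwork, and of the other clients' models, is within reach through this interface.

Consider a hypernetwork of any depth whose linear output layer reads $p$ features. Under rank conditions, a client with $2p$ consecutive rounds computes that layer exactly, up to a rotation of the features. With $p$ more rounds it applies an affine map of its choice to every other client's model, to any accuracy, on all but $p+1$ weights. A client that knows the server's state can set those weights exactly, to separate targets for $n\le p$ other clients, in $n$ rounds. The last count is optimal, the other two are optimal within factors of two and three, and norm clipping only slows the attacks. Rewriting survives random client sampling when the server's step size is small. On weights that the training data do not use, it works for any schedule and step size that keep the client's features varied, and it leaves the rest of training exactly unchanged.

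## 1 Introduction

Personalized federated learning trains a separate model for each client while sharing information among them. Shamsian et al. (2021) do this with a hypernetwork held by the server. Their method, pFedHN, maps a client's embedding to that client's $d$ weights, receives an update to those weights, and backpropagates it. The hypernetwork and the embeddings never leave the server.

This design was introduced to save communication, but it also appears to isolate the clients. A client receives one output of a hidden network at a hidden input. Its reply has $d$ entries, while the models of $n$ other clients have $nd$. Lai et al. (2022) accordingly found their model replacement attack infeasible without access to the server's state, and noted that no effective way to infer that state was known.

We show that this isolation fails, for two reasons. First, each update is stored in the output layer as an outer product with the sender's hidden features. Later replies therefore contain inner products between those features, and these determine the layer. Second, a client can use a few coordinates of its update to dictate the gradient that reaches the hidden layers. It can then move its own features along a planned path and store an arbitrary vector at each point of the path.

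The output layer is nearly the whole hypernetwork. With the three hidden layers of width 100 used by Shamsian et al., it holds over 99% of the parameters once $d\ge 3\cdot10^4$.

Our contributions are: (1) A closed formula that recovers the output layer from one client's transcript, and with it another client's personal model. (2) Attacks that give different clients different chosen models, with nearly matching lower bounds on the rounds and on the coordinates sacrificed. (3) Two extensions to runs in which honest clients keep training between the attacker's turns.

Section 3 describes the attacks and Section 4 states their guarantees. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Attacks on Federated Learning

In federated averaging, one client can overwrite the global model by scaling its update (Bagdasaryan et al., 2020), and norm clipping is a standard response (Sun et al., 2019). All victims then receive the same model. Sending different models to different clients has been studied as a power of a malicious *server* (Pasquini et al., 2022). Zhang et al. (2022) make backdoors durable by placing them in coordinates that honest clients rarely update. We borrow that idea in Section 4.4.

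### 2.2 Attacks on Federated Hypernetworks

The closest work is by Lai et al. (2022). They describe a replacement attack that needs the server's state, and a black-box attack in which compromised clients pull toward one common Trojaned model. Their convergence bound concerns a compromised client's own model, and the effect on other clients is measured empirically. We know of no earlier result that recovers hypernetwork weights from a client's view, or that guarantees control of the other clients' models.

### 2.3 Extracting Linear Layers

Carlini et al. (2024) and Finlayson et al. (2024) exploit the fact that a language model's logits lie in the column space of its last layer. Our first step is of the same kind. Here, however, the layer changes with every query, and we use those changes to recover the inner product on the features. Phong et al. (2018) observed that a linear layer's weight and bias gradients reveal its input. Corollary 1 is a version of this for an observer who is sent neither gradient.

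## 3 Method

We first fix the model, then describe how a client reads and writes.

### 3.1 Problem Formulation

The hypernetwork is
$$h(v;\varphi)=B\,z(v;\psi),\qquad B\in\mathbb R^{d\times p},\quad \varphi=(B,\psi).$$
We call $B$ the *head*, the map $z$ the *trunk*, and its values *features*. The last feature is the constant 1, so $e^\top z=1$ for the last basis vector $e$, and $Be$ is the output bias.

Client $0$ is the attacker and clients $1,\dots,n$ are honest. Client $j$ has embedding $v_j$ and model $\theta_j=h(v_j;\varphi)$. We absorb the server's learning rate $\alpha$ and sign convention into the update and call the result the *message* $u$.

Put $\xi=(\psi,v_0)$ and let $J(\xi)$ be the Jacobian of the attacker's features. In its round $t$, the attacker has features $z_t$, receives $y_t=B_tz_t$, and sends $u_t$. The pFedHN update is
$$B_{t+1}=B_t+u_tz_t^\top,\qquad \xi_{t+1}=\xi_t+J(\xi_t)^\top s_t,\qquad s_t=B_t^\top u_t. \tag{1}$$
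We call $s_t$ the *signal*. The trunk depends on the message only through the signal. If embeddings are fixed, $v_0$ is dropped from $\xi$.

A *blind* attacker knows $p$, $\alpha$ and its own transcript. It knows neither the weights, the embeddings, nor the architecture of the trunk. An *informed* attacker knows all of these. Arithmetic is exact throughout.

We split the $d$ coordinates into *payload* coordinates $P$, which the attacker wants to control, and *scratch* coordinates $S$, which it sacrifices. Superscripts select rows. Except in Theorem 4, we assume the following at the start of the attack.

1. The trunk is locally Lipschitz and is real-analytic near $\xi_1$, and $J(\xi_1)$ has rank $p-1$.
2. We have $d\ge3p$ and $|S|\ge p+1$, and $B_1^S$ has rank $p$.

The rank condition in the first assumption holds whenever the last hidden layer has trainable biases and nonzero activation derivatives. Thus the assumption covers tanh and softplus trunks of any depth, and leaky ReLU trunks away from their kinks. Section 4.3 treats ReLU. The rank condition in the second assumption holds for almost every head.

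### 3.2 Reading the Head

Iterating (1) gives
$$y_t=B_1z_t+\sum_{\tau<t}\langle z_\tau,z_t\rangle\,u_\tau. \tag{2}$$
Projecting out the messages reveals the linear relations among the features. The coefficients of the messages then reveal their inner products. Below, $\dagger$ denotes the pseudoinverse and $\Gamma_{\rm up}$ the strictly upper triangular part of $\Gamma$.

> **Algorithm 1: Read**
>
> **input:** $Y=[y_1\cdots y_p]$, $Y'=[y_{p+1}\cdots y_{2p}]$, $U=[u_1\cdots u_p]$, $U'=[u_{p+1}\cdots u_{2p-1}]$
>
> 1. Let $\Pi$ project onto the orthogonal complement of all the messages.
> 2. Set $C=(\Pi Y)^\dagger\,\Pi Y'$.
> 3. Take the first $p$ rows of $[U\ U']^\dagger(Y'C^{-1}-Y)$. Let $\Gamma$ be the symmetric matrix with the same lower triangle and diagonal.
>
> **return:** $\hat B=(Y-U\Gamma_{\rm up})\,\Gamma^{-1/2}$

### 3.3 Separating the Head from the Trunk

A large message ordinarily produces a large signal, which disrupts the trunk. The scratch coordinates can cancel this effect. Let $H=(B^S)^\top B^S$. Given a payload $x\in\mathbb R^P$, a desired signal $s$, and $\delta>0$, set
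$$m=s-(B^P)^\top x,\qquad u^P=x,\qquad u^S=B^SH^{-1}m+w. \tag{3}$$
Here $w$ has norm $\|m\|/\sqrt\delta$ and a uniformly random direction orthogonal to the range of $B^S$. Its purpose is to keep $H$ invertible for later rounds.

**Lemma 1.** *Let $\lambda=\lambda_{\min}(H)\ge2\delta$, and let $z$ be the attacker's current features.*

*(a) Message (3) has signal $s$, adds $xz^\top$ to $B^P$, and leaves $H_{\rm new}\succeq H-\delta I$. Also $\|u^S\|\le2\|m\|/\sqrt\delta$.*

*(b) If $\rho>0$ and $2\|s\|^2\le\rho^2\lambda$, then finitely many messages of norm at most $\rho$ have the same effect on $B^P$ and $\xi$, with the same bound on $H_{\rm new}$.*

### 3.4 Rewriting the Head

To add a matrix $E$ to $B^P$, the attacker needs payloads with $\sum_t x_tz_t^\top=E$. This requires knowing its future features. It obtains them without learning the trunk, by undoing its earlier signals and so retracing features it has already read.

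> **Algorithm 2: Rewrite**
>
> **input:** an affine map $\theta\mapsto M\theta+c$ from $\mathbb R^d$ to $\mathbb R^P$, a scale $\eta$, a number of passes $L$
>
> 1. For $t<2p$, send $\eta g_t$ with independent standard Gaussian vectors $g_t$. On receiving $y_{2p}$, run Algorithm 1. Set $\delta=\lambda_{\min}(H)/(2Lp)$.
> 2. For $\ell=1,\dots,L$:
>    - Set $E=MB_1+ce^\top-B^P$, using the current $B^P$.
>    - If $\ell$ is odd, take $\tilde Z=[z_{2p}\cdots z_{p+1}]$ and signals $-s_{2p-1},\dots,-s_{p+1},0$.
>    - If $\ell$ is even, take $\tilde Z=[z_{p+1}\cdots z_{2p}]$ and signals $s_{p+1},\dots,s_{2p-1},0$.
>    - Send $p$ messages of the form (3), with these signals and with the columns of $E\tilde Z^{-\top}$ as payloads.

The attacker knows the head, features and signals only up to a common rotation. The proof of Theorem 3 shows that this suffices to compute every message.

## 4 Analysis

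We begin with a linear model, which shows why scratch coordinates are needed. We then give the guarantees for consecutive rounds, followed by those for interleaved rounds.

### 4.1 A Linear Model

If the features were frozen, any sequence of messages would move $\theta_j$ by $\langle z_1,z(v_j;\psi)\rangle\sum_tu_t$. All victims would move along one common vector. The attacker's extra power comes entirely from training the features.

That power has limits. Consider $h(v)=Wv+b$ with trainable $v\in\mathbb R^{p-1}$.

**Proposition 1.** *Suppose $W^\top W\succ v_0v_0^\top$ initially. If the attacker alone sends messages, each of norm less than 1, then $W$ always has rank $p-1$. Hence the attacker can give a common payload to $p$ clients with affinely independent embeddings only if $|S|\ge p-1$.*

The proof is a one-sided, discrete form of the balancedness law for linear networks (Arora et al., 2018; Du et al., 2018). Under clipping, our $p+1$ scratch coordinates are therefore within two of the fewest possible in general.

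### 4.2 Reading

**Theorem 1.** *There is $\rho>0$ such that, for almost every sequence of messages of norm less than $\rho$ sent in consecutive rounds, Algorithm 1 returns $B_1O$ for an orthogonal matrix $O$. If the trunk is analytic everywhere, one may take $\rho=\infty$. No transcript with fewer than $p$ received models determines $B_1$ up to an orthogonal factor.*

Reading needs no crafted messages. With an analytic trunk, a client that trains honestly and adds Gaussian noise to its updates, as it might for privacy, succeeds with probability one. At hidden width 100 this takes 202 rounds, however large $d$ is.

**Corollary 1.** *Suppose the attacker reads the head immediately before and after one round of client $j$, and that client's message lies outside the range of the head. Then the attacker recovers exactly both the message and the personal model that client $j$ received.*

### 4.3 Writing

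**Theorem 2.** *Suppose the features of clients $1,\dots,n$ are linearly independent and are not all orthogonal to $z_1$. For any targets $\theta_1^*,\dots,\theta_n^*\in\mathbb R^P$, an informed attacker can achieve*
$$\theta_j^P=\theta_j^*\qquad(j=1,\dots,n)$$
*in $n$ consecutive rounds, with an arbitrarily small change to the trunk. Under any positive bound on message norms, it can do so in finitely many rounds. If $|P|\ge p+n$, almost every choice of targets requires at least $n$ rounds.*

The scratch coordinates need cost only one neuron. Take $S$ among the incoming weights of a hidden unit of the client network with fan-in at least $p+1$, and let the targets set that unit's outgoing weights to zero. Each victim can then be given any function that its architecture computes without that unit.

**Theorem 3.** *A blind attacker can run Algorithm 2 in $(L+2)p-1$ consecutive rounds. For almost every $(g_t)$, as $\eta\to0$,*
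$$B^P_{\rm end}=MB_1+ce^\top+O(\eta^L),\qquad B^S_{\rm end}=O(\eta^{-2}),\qquad \psi_{\rm end}=\psi_1+O(\eta).$$
*Consequently, uniformly over bounded sets of embeddings,*
$$h^P(v;\varphi_{\rm end})=M\,h(v;\varphi_1)+c+O(\eta).$$

The constants depend on the initial state, $(g_t)$, $M$, $c$ and $L$.

Taking $M=0$ is black-box model replacement. Other choices add a payload whose strength is a chosen affine function of each victim's own weights. If the attacker knows the current models of some victims, and these are affinely independent, it can choose $M$ and $c$ to send them to arbitrary separate targets. The lower bound of Theorem 2 also holds for arbitrarily accurate attacks, so the case $n=p$ shows that $L=1$ is optimal within a factor of three.

With $L=3$, the one-neuron construction works for a blind attacker too. For Lipschitz activations and bounded inputs, the sacrificed unit contributes $O(\eta^3)\cdot O(\eta^{-2})=O(\eta)$ to the next layer.

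**ReLU trunks.** Away from kinks, a last-layer unit that is inactive for the attacker has zero output and zero gradient near $\xi_1$. Count the head columns of these units as part of $\psi$. Then $h=Bz+r$, where $r$ vanishes near $\xi_1$, and (1) holds with $p-1$ equal to the number of active units.

The construction for Theorem 2 is unchanged once the final values of $r^P(v_j;\psi)$ are subtracted from the targets. The blind results are weaker. Given this $p$, Theorem 1 recovers only the active columns, and Theorem 3 transforms $Bz$ while leaving $r$ in place.

### 4.4 Interleaved Rounds

Long runs of consecutive turns are rare when clients are sampled at random. We remove this requirement in two ways.

**Corollary 2.** *Fix the initial state, $M$ and $c$. Let clients be sampled uniformly, and let honest local updates be bounded on bounded sets of models. The attacker runs Algorithm 2 with $L=1$ on its own turns, which takes $(n+1)(3p-1)$ rounds in expectation. For every $\epsilon>0$ there are $\eta,\alpha_0>0$ such that, whenever $\alpha<\alpha_0$, with probability at least $1-\epsilon$ every honest client's payload is within $\epsilon$ of $Mh(v_j;\varphi_1)+c$ after the attacker's last turn.*

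The second result allows any step size. Call a set $D$ of coordinates *unused* if no client's loss on any training sample depends on them. An example is the set of first-layer weights attached to pixels that are blank in all training images. Such weights control the response to a trigger placed on those pixels.

Fix any schedule and minibatches. The *reference run* is the one in which every client, including client 0, trains honestly. A window of the attacker's turns is *$\gamma$-rich* if the average of $z_tz_t^\top/\|z_t\|^2$ over that window, in the reference run, is at least $\gamma I$.

**Theorem 4.** *Let $D=P\sqcup S$ be unused, with $|S|\ge2p$ and $\operatorname{rank}B_1^S=p$. For any $\gamma>0$ and any affine map $(M,c)$ from $\mathbb R^D$ to $\mathbb R^P$, a blind attacker can ensure the following.*

*(a) At all times, the trunk, all embeddings, all generated weights outside $D$, and all honest messages equal those of the reference run.*

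*(b) After $\ell+3$ disjoint $\gamma$-rich windows, every embedding $v$ satisfies*
$$\|h^P(v)-Mh^D_{\rm ref}(v)-c\|\le(1-\gamma)^{\ell/2}\,\|MB_1^D+ce^\top-B_1^P\|_F\,\|z(v;\psi)\|.$$

By (a), no training loss changes at any time. Honest training itself moves the attacker's features. Some richness condition is necessary, since every change to $B^D$ has its rows in the span of those features.

## 5 Conclusion

Keeping a hypernetwork on the server does not by itself hide it or separate its clients. One client can recover the output layer and use it to give the others different chosen models, in a number of rounds set by the hidden width rather than the model size.

These results are theoretical, and we ran no experiments. They assume exact arithmetic and a plain gradient step at the server. Algorithm 2 is poorly conditioned for small $\eta$, and honest training may later undo changes to weights that it uses. We do not recover the trunk. Two questions remain open: how much server noise is needed to defeat these attacks, and how much control remains over used weights under random sampling at a fixed step size.

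# Supplementary Material

## A Proof of Results

**Proof for Lemma 1.** (a) The direction of $w$ exists because $|S|>p$. We have $(B^S)^\top u^S=m$, so $B^\top u=s$. The change in $B^P$ follows from (1), which also gives
$$H_{\rm new}=H+mz^\top+zm^\top+\|u^S\|^2zz^\top.$$
For any vectors $a,q$ we have $2\langle a,q\rangle\langle z,q\rangle\ge-\delta\|q\|^2-\delta^{-1}\|a\|^2\langle z,q\rangle^2$. Hence
$$az^\top+za^\top+Rzz^\top\succeq-\delta I\qquad\text{whenever }R\ge\|a\|^2/\delta. \tag{4}$$
Apply this with $a=m$ and $R=\|u^S\|^2\ge\|w\|^2$. Finally, $\|u^S\|^2=m^\top H^{-1}m+\|m\|^2/\delta\le2\|m\|^2/\delta$.

(b) Let $\mu=\|s\|+\|x\|(\|B^P\|+\|x\|\|z\|)$. Send three groups of messages.

1. Send messages of norm $\rho$, supported on $S$ and orthogonal to the current range of $B^S$, until their squared norms sum to at least $\mu^2/\delta$.
2. Send $N$ messages of the form (3) with payload $x/N$, signal $0$ and $w=0$.
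3. Send one message of the form (3) with payload $0$, signal $s$ and $w=0$.

Only the last signal is nonzero, so the features equal $z$ in all these rounds. After any prefix, the scratch Gram matrix is $H+az^\top+za^\top+Rzz^\top$. Here $a$ is the sum of the vectors $m$ so far, and $R$ is the sum of the values $\|u^S\|^2$.

During the first group $a=0$. Afterwards $\|a\|\le\mu$ and $R\ge\mu^2/\delta$. By (4), the Gram matrix stays above $H-\delta I\succeq(\lambda/2)I$, so every message is well defined. In the last two groups $\|u^S\|^2\le2\|m\|^2/\lambda$. Messages in the second group thus have norm $O(1/N)$, which is at most $\rho$ for large $N$. The last message has norm at most $\rho$ by hypothesis. ∎

**Proof for Proposition 1.** A round replaces $W$ by $W+uv_0^\top$ and $v_0$ by $v_0+W^\top u$. For $Q=W^\top W-v_0v_0^\top$, the terms linear in $u$ cancel:
$$Q_{\rm new}=Q+\|u\|^2v_0v_0^\top-W^\top uu^\top W\succeq(1-\|u\|^2)Q.$$
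So $Q\succ0$ persists, and $W$ has rank $p-1$. A common payload at $p$ affinely independent embeddings forces $W^P=0$. Then $W^S$ has rank $p-1$, and $|S|\ge p-1$. ∎

The next lemma describes how the features respond to small signals. Put $G=J(\xi_1)J(\xi_1)^\top$. Its range is $e^\perp$, because the last feature is constant and $J(\xi_1)$ has rank $p-1$. Write $Z=[z_1\cdots z_p]$ and $Z'=[z_{p+1}\cdots z_{2p}]$.

**Lemma 2.** *(a) Over a fixed number of consecutive rounds with signals $O(\eta)$,*
$$\xi_t=\xi_1+O(\eta),\qquad z_t=z_1+G\sum_{\tau<t}s_\tau+O(\eta^2).$$
*(b) Let $u_t=\eta g_t$ for $t<2p$. For almost every $(g_t)$ and all small $\eta>0$, the matrices $Z$ and $Z'$ are invertible, with inverses of norm $O(1/\eta)$.*

*Proof.* (a) Near $\xi_1$ the Jacobian is Lipschitz. Induction on (1) gives $\xi_t=\xi_1+J(\xi_1)^\top\sum_{\tau<t}s_\tau+O(\eta^2)$. Now expand $z$ to first order.

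(b) By induction, $B_t=B_1+O(\eta)$ and $s_t=\eta B_1^\top g_t+O(\eta^2)$. Let $R_\eta$ be the matrix that keeps the first column and replaces the others by consecutive differences divided by $\eta$. Then $\|R_\eta\|=O(1/\eta)$, and by (a),
$$ZR_\eta\longrightarrow[\,z_1,\ GB_1^\top g_1,\ \dots,\ GB_1^\top g_{p-1}\,].$$
The map $GB_1^\top$ is onto $e^\perp$, and $z_1\notin e^\perp$. So the limit is invertible for almost every $(g_t)$, and $Z^{-1}=R_\eta(ZR_\eta)^{-1}=O(1/\eta)$. The same argument with $g_{p+1},\dots,g_{2p-1}$ applies to $Z'$. ∎

**Proof for Theorem 1.** Suppose first that $Z$ and $Z'$ are invertible and that $[B_1\ U\ U']$ has full column rank. Define $\Gamma=Z^\top Z$ and $C=Z^{-1}Z'$. We check that these are the matrices computed by the algorithm. By (2), for some matrix $N$,
$$Y=B_1Z+U\Gamma_{\rm up},\qquad Y'=(B_1Z+U\Gamma)C+U'N.$$
Thus $\Pi Y=\Pi B_1Z$ has rank $p$ and $\Pi Y'=\Pi YC$, so step 2 finds $C$. Next,
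$$Y'C^{-1}-Y=U(\Gamma-\Gamma_{\rm up})+U'NC^{-1}.$$
Step 3 therefore finds $\Gamma-\Gamma_{\rm up}$, which determines the symmetric matrix $\Gamma$. The output is $B_1O$ with $O=Z\Gamma^{-1/2}$, and $O^\top O=I$. The attacker also obtains
$$O^\top Z=\Gamma^{1/2},\qquad O^\top Z'=\Gamma^{1/2}C,\qquad O^\top e=\Gamma^{-1/2}\mathbf 1. \tag{5}$$

We now verify the two suppositions. The matrix $[B_1\ U\ U']$ has $3p-1\le d$ columns, so it has full column rank for almost all messages. Choose $\rho$ so that messages of norm less than $\rho$ keep $\xi_1,\dots,\xi_{2p}$ in the region where $z$ is analytic. Any $\rho$ will do if $z$ is analytic everywhere. On this connected open set of message sequences, $\det Z\det Z'$ is analytic. It is not identically zero by Lemma 2(b), so its zero set has measure zero.

For the lower bound, consider a transcript with $T<p$ received models. Choose a unit vector $a\perp z_1,\dots,z_T$. Choose a unit vector $q$ orthogonal to all messages sent and to the range of $B_1$. By induction on (1), the initial head $B_1+qa^\top$ produces the same signals, features and received models. Its range differs from that of $B_1$, so it is not of the form $B_1O$. ∎

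**Proof for Corollary 1.** Let $B$ and $B_+=B+uz^\top$ be the heads before and after the honest round, where $z=z(v_j;\psi)$ and $\theta_j=Bz$. By (1) and (5), the first reading gives $BB^\top$ and $Be$. The second gives $\Sigma=B_+B_+^\top$ and $B_+e$. None of these depends on the unknown rotations.

The message is $u=B_+e-Be$. Since $u\notin\operatorname{range}B$, the attacker can find $q$ with $B^\top q=0$ and $u^\top q=1$. Then $B_+^\top q=z$, so $\Sigma q=\theta_j+\|z\|^2u$. As $q^\top\theta_j=0$,
$$\theta_j=(I-uq^\top)\Sigma q. \qquad ∎$$

**Proof for Theorem 2.** Let $\Phi_1\in\mathbb R^{p\times n}$ hold the victims' initial features. The map $\Phi_1^\top$ is onto $\mathbb R^n$, the vector $\Phi_1^\top z_1$ is nonzero, and $\mathbb R^p=\operatorname{span}(z_1)+\operatorname{range}G$. We can therefore choose $\sigma_1,\dots,\sigma_{n-1}$ so that
$$\Phi_1^\top z_1,\ \Phi_1^\top G\sigma_1,\ \dots,\ \Phi_1^\top G\sigma_{n-1} \tag{6}$$
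is a basis of $\mathbb R^n$.

Prescribe the signals $s_t=\eta\sigma_t$ for $t<n$, and $s_n=0$. By (1), they determine the attacker's features $F=[z_1\cdots z_n]$ and the victims' final features $\Phi=\Phi_1+O(\eta)$, *whatever the payloads are*. In $\Phi^\top F$, keep the first column and replace the others by consecutive differences divided by $\eta$. By Lemma 2(a), the columns converge to (6). So $F^\top\Phi$ is invertible for all small $\eta$.

Let $\Theta^*$ hold the targets, and take as payloads the columns of
$$X=(\Theta^*-B_1^P\Phi)(F^\top\Phi)^{-1}.$$
Let $\lambda$ be the initial value of $\lambda_{\min}(H)$ and put $\delta=\lambda/(2n)$. Apply Lemma 1(a) $n$ times. Before each application, $\lambda_{\min}(H)\ge\lambda-(n-1)\delta\ge\max(2\delta,\lambda/2)$. The victims' final payloads are $(B_1^P+XF^\top)\Phi=\Theta^*$, and the trunk has moved by $O(\eta)$.

Under a norm bound $\rho$, first take $\eta$ small enough that $4\|s_t\|^2\le\rho^2\lambda$ for all $t$. Then use Lemma 1(b) in place of Lemma 1(a).

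For the lower bound, after $T$ rounds every generated payload lies in $\operatorname{range}B_1^P+\operatorname{span}(u_1^P,\dots,u_T^P)$. The victims' payloads thus have rank at most $T$ modulo $\operatorname{range}B_1^P$. If $|P|\ge p+n$, almost all targets have rank $n$ modulo this subspace. Matrices of rank at most $T$ form a closed set, so such targets cannot even be approached when $T<n$. ∎

**Proof for Theorem 3.** Fix $(g_t)$ outside a null set and take $\eta$ small. By Lemma 2(b) and the proof of Theorem 1, Algorithm 1 succeeds.

*The attacker can compute its messages.* From (1) and (5) it knows $B_tO$ and $O^\top z_t$ for $t\le2p$, the earlier signals $O^\top s_t$, and $O^\top e$. At round $2p$ we have $B=B_1+O(\eta)$, so $\delta$ is bounded below as $\eta\to0$. By Lemma 1(a), $\lambda_{\min}(H)\ge2\delta$ before each of the $Lp$ writing rounds. In particular, $B_t$ remains injective.

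The attacker can therefore continue to track the state exactly:
$$O^\top z_t=(B_tO)^\dagger y_t,\qquad B_{t+1}O=B_tO+u_t(O^\top z_t)^\top.$$
Replace every head $B$ by $BO$, and multiply all features, all signals and $e$ by $O^\top$. This changes neither $E\tilde Z^{-\top}$ nor the message (3).

*Each pass shrinks the error.* All signals are $O(\eta)$. At a round whose planned feature is $z_\tau$, the signals sent so far sum exactly to $s_1+\dots+s_{\tau-1}$. By Lemma 2(a), the actual features $F$ of a pass satisfy $F=\tilde Z+O(\eta^2)$. The pass adds $E\tilde Z^{-\top}F^\top$ to $B^P$, so
$$E_{\rm new}=E\tilde Z^{-\top}(\tilde Z-F)^\top.$$
The matrix $\tilde Z$ is a column permutation of $Z'$. Lemma 2(b) then gives $\|E_{\rm new}\|=O(\eta)\|E\|$. Initially $E=O(1)$, so finally $E=O(\eta^L)$.

*Sizes.* All payloads are $O(1/\eta)$, and hence so is $B^P$ throughout. Thus $m=O(\eta^{-2})$ in (3), and Lemma 1(a) gives $B^S_{\rm end}=O(\eta^{-2})$. Lemma 2(a) gives $\psi_{\rm end}=\psi_1+O(\eta)$. The last claim follows because $z$ is locally Lipschitz and $e^\top z=1$. ∎

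**Proof for Corollary 2.** Choose $\eta$ so that, with probability at least $1-\epsilon/2$, the uninterrupted attack meets the rank conditions above and has error below $\epsilon/2$ for all $n$ clients. Generate the direction of each $w$ by projecting and normalizing a fresh Gaussian vector. Let the attacker send zero if one of its formulas is undefined.

Fix a successful outcome of the attacker's randomness in which none of these projections vanishes. Also fix the minibatches and the schedule, which almost surely contains only finitely many honest rounds before the attacker's last turn.

The attacker's formulas use only sums, products, norms, least eigenvalues, pseudoinverses of matrices of full column rank, square roots of positive definite matrices, and normalization of nonzero vectors. Each message is therefore continuous in the earlier observations at the uninterrupted transcript. The update (1) is also continuous there, and neither depends on $\alpha$.

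An honest message is $\alpha$ times a locally bounded vector, and the trunk's derivatives are locally bounded. By induction over the rounds, the state after each attacker turn converges to its uninterrupted value as $\alpha\to0$. Fatou's lemma shows that the success probability has lower limit at least $1-\epsilon/2$. The expected duration follows because each turn takes $n+1$ rounds on average. ∎

**Proof for Theorem 4.** Write $A=B^D$. On each turn, the attacker sends its honest message plus a vector $u$ that is supported on $D$ and satisfies $A^\top u^D=0$.

(a) Honest messages vanish on $D$ and do not depend on the weights in $D$. Suppose the attacked and reference runs agree in everything but $A$. Then the next honest message is the same in both, and so is the signal, since the added vector contributes none. The runs therefore still agree outside $A$ after the round. This proves (a) by induction.

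(b) Only the added vectors change $A$. In the reference run $A=A_1$ throughout. The attacker observes $Az_t$ on its turns and proceeds in four stages.

1. It adds nothing until the observed vectors $B_1^Sz_t$ span $p$ dimensions. It then knows the range of $B_1^S$. Since $|S|\ge2p$, it can choose orthonormal vectors $W=[w_1\cdots w_p]$ supported on $S$ with $W^\top A_1=0$.

2. It obtains $A_1z_t$ from each observation by projecting out $W$. Whenever this vector is independent of those at previously selected turns, it selects the turn and adds the next $w_i$. This is allowed, since $w_i$ is orthogonal to the range of $A_1$ and to the earlier $w$'s. After $p$ selections, $A=A_1+WZ^\top$, where $Z$ is the invertible matrix of selected features.

3. It adds nothing until it has seen $p$ further independent features $Z'$. Their observations give $A_1Z'$ and $W^\top AZ'=Z^\top Z'$. It computes $C=(A_1Z)^\dagger A_1Z'=Z^{-1}Z'$ and then $\Gamma=Z^\top Z'C^{-1}=Z^\top Z$. With $O=Z\Gamma^{-1/2}$, it now knows $A_1O$, $AO=A_1O+W\Gamma^{1/2}$ and $O^\top e=\Gamma^{-1/2}\mathbf 1$.

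4. It tracks $AO$ as in the proof of Theorem 3. Let $E=MA_1+ce^\top-B^P$. On each turn with $\|Ez_t\|^2\ge\gamma\|z_t\|^2\|E\|_F^2$, it adds message (3) for the matrix $A$, with signal $0$, payload $Ez_t/\|z_t\|^2$ and $\delta=\lambda_{\min}(H)/2$. On other turns it adds nothing.

Stage 2 adds $ZZ^\top$ to $H$, and Lemma 1(a) keeps $H\succ0$ in stage 4, so all messages are defined. The features of a rich window span $\mathbb R^p$. The first three stages therefore finish by the end of the third rich window, and they leave $B^P$ unchanged.

Each write in stage 4 is a projection step of Kaczmarz (1937):
$$\|E_{\rm new}\|_F^2=\|E\|_F^2-\frac{\|Ez_t\|^2}{\|z_t\|^2}\le(1-\gamma)\|E\|_F^2.$$
Every later rich window contains a write. Otherwise $E$ would be constant on the window, the average of $\|Ez_t\|^2/\|z_t\|^2$ would be at least $\gamma\|E\|_F^2$, and some turn would meet the threshold. After $\ell$ further rich windows, $\|E\|_F$ is thus at most $(1-\gamma)^{\ell/2}$ times its initial value. Finally, (a) gives
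$$Mh^D_{\rm ref}(v)+c-h^P(v)=E\,z(v;\psi),$$
which proves (b). ∎
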